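# Lifting Valuation Algebras to Ordered Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Weydert's valuation algebras are the scales in which his quasi-measures take their values. The familiar ones, for probabilities, ranks and cumulative measures, all *lift*: once closed under fractions, they are homomorphic images of the non-negative part of an ordered field. We show that the axioms do not force this, and we locate the obstruction in the way values absorb each other under addition. A *ramp* is a decreasing sequence of values in which no member absorbs a later one, although later members absorb strictly less. Weydert's hierarchical algebras are those without ramps of length 2.

• All valuation algebras of a given magnitude type (rank group and absorption relation) lift iff the type has no ramp of length $\omega_1$.

• Every valuation algebra with at most $\aleph_1$ elements lifts. Some algebra with at most $\aleph_3$ elements does not, and under the continuum hypothesis $\aleph_2$ elements suffice.

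The counterexamples also yield, in ZFC, Krasner valued hyperfields which are not quotients of fields. This answers a question of Linzi and Touchard.

## 1 INTRODUCTION

A calculus of graded belief needs a scale on which degrees can be compared, added and multiplied. A short list of postulates for such scales, called valuation algebras, was proposed in [Weydert 94]. It covers three kinds of examples.

• *Probabilistic.* Values are standard or nonstandard non-negative numbers.

• *Ranking.* Values are orders of magnitude, as in [Spohn 88].

• *Cumulative.* Values are pairs consisting of an order of magnitude and a real coefficient.

Each of these scales results from an ordered field by forgetting detail. Of a power series we keep everything, or the leading exponent, or the leading term. Do the postulates describe exactly the scales obtained by forgetting detail in an ordered field? We are asking for a field which maps *onto* the scale, so that every number has a value and every value comes from a number.

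The difficulty lies in subtraction. The postulates provide differences but do not make them unique. To build a field we have to choose among them, and all the choices must fit together. We shall see that countably many choices can be reconciled, whereas $\omega_1$ interdependent choices may be irreconcilable. Whether this danger exists can be read off from Weydert's additive magnitude ordering.

Section 2 introduces the relevant invariants and states the main results. Section 3 develops finite approximations to a field extension, and Section 4 assembles them into lifts. Section 5 constructs the counterexamples. Section 6 adds signs to them and obtains the result on hyperfields. We work in ZFC and mention the continuum hypothesis (CH) where it is used.

## 2 MAGNITUDE TYPES

We write $+,\cdot,0,1,<$ for the operations, constants and ordering of [Weydert 94]. His postulates I.2–I.9 then read as follows.

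**Definition 2.1** A *valuation algebra* is a commutative semiring $V$ with absorptive $0$ and a linear ordering such that

- $a\le b$ implies $a+c\le b+c$, and $a<b$, $c\ne0$ imply $ac<bc$ (*monotony*),
- if $a\le b$, then $a+x=b$ and $by=a$ have solutions (*accessibility*).

We exclude the case $0=1$. The element $0$ is least, and $a\le b$ holds iff $a+x=b$ is solvable. Nonzero factors cancel, so $V$ has a semifield of fractions, which is again a valuation algebra. It contains $V$ as an initial segment: if $a/b\le c$, then $a=bcy$ for some $y\in V$. Quasi-measures only use the interval $[0,1]$, so passing to fractions does not change them. *From now on, all nonzero elements of a valuation algebra are invertible.*

**Definition 2.2** A valuation algebra $F$ *lifts* iff there are an ordered field $K$ and a surjective semiring homomorphism $K_+\to F$, where $K_+=\{x\in K\mid x\ge0\}$.

Equivalently, $F\cong K_+/U$ for a convex subgroup $U$ of $K_{>0}$. Every such quotient is a valuation algebra. Its addition is well defined because $(au+bu')/(a+b)$ lies between $u$ and $u'$.

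Write $a\asymp b$ iff $a\le nb$ and $b\le na$ for some positive integer $n$. The classes of nonzero elements of $F$ form an ordered group $\Gamma$ of *ranks*. We write it additively, with larger ranks for smaller values. The rank map $v$, with $v(0)=\infty$, satisfies
$$v(ab)=v(a)+v(b),\qquad v(a+b)=\min\{v(a),v(b)\}.$$

The magnitude ordering is given by the sets $S(b)=\{a\mid b+a=b\}$ of values absorbed by $b$. Since $S(1)$ is closed downwards and under addition, there is a final segment $\Sigma$ of $\Gamma_{\ge0}$ such that, for $a,b\neq0$,
$$a\in S(b)\iff v(a)\in v(b)+\Sigma .$$

**Definition 2.3** A *magnitude type* is a pair $(\Gamma,\Sigma)$ consisting of an ordered abelian group and a final segment of $\Gamma_{\ge0}$. The pair just constructed is the type of $F$. A *ramp of length* $\lambda$ is a sequence $(\gamma_i)_{i<\lambda}$ in $\Gamma$ such that, for $i<j$,
$$\gamma_j-\gamma_i\notin\Sigma\qquad\text{and}\qquad\gamma_j+\Sigma\subsetneq\gamma_i+\Sigma .$$

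Weydert calls $F$ hierarchical iff $a\in S(b)$ implies, for every $c$, that $c\in S(b)$ or $a\in S(c)$. A violation amounts to a ramp $(v(b),v(c))$. So the hierarchical algebras are those without ramps of length 2. For lifting, the critical length is $\omega_1$.

**Theorem 2.1** Let $(\Gamma,\Sigma)$ be a magnitude type. All valuation algebras of this type lift iff it has no ramp of length $\omega_1$.

The condition holds for hierarchical types, for countable $\Gamma$, and for subgroups of the lexicographic $\mathbb R^n$. It fails for
$$\Gamma=\bigoplus_{i\le\omega_1}\mathbb Z\gamma_i,\qquad \Sigma=\{\gamma\mid\gamma\ge\gamma_{\omega_1}\},\tag{1}$$
where an element has the sign of its last nonzero coefficient.

**Theorem 2.2** Every valuation algebra with at most $\aleph_1$ elements lifts. There is one with at most $\aleph_3$ elements which does not lift. Under CH, there is such an algebra with $\aleph_2$ elements.

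The positive halves are proved in **4.2**, the negative ones in **5.4** and **5.5**.

Two of Weydert's three cases are immediate, and both are hierarchical. If $\Sigma=\emptyset$ (**SP**), addition is cancellative and $F\cup-F$ is an ordered field. If $0\in\Sigma$ (**SR**), then $v$ is injective, and the valuation of the Hahn series field $\mathbb R((\Gamma))$ provides a lift. So we assume from now on
$$\textbf{SH}:\qquad\emptyset\ne\Sigma\subseteq\Gamma_{>0}.$$
Let $\Delta=\{\delta\in\Gamma\mid\delta+\Sigma=\Sigma\}$. This is a convex subgroup of $\Gamma$.

**Theorem 2.3** Fix $d\in F$ with $v(d)\in\Delta$. The following laws hold in $F$.

1. If $a+b+c=a$, then $a+b=a$.
2. If $a+b=a+c$ and $b=da+e$, then $b=c$.

**Proof:** The first law follows from monotony. In the second, $b=0$ forces $a=c=0$. Otherwise
$$v(a+b)\le v(b)\le v(a+b)+\max\{0,v(d)\},$$
so $S(a+c)=S(a+b)=S(b)$. If $c=b+w$, then $w\in S(b)$ and $c=b$. If $b=c+w$, then again $w\in S(b)$. By **SH**, $v(w)>v(b)$. Hence $v(c)=v(b)$, so $w\in S(c)$ and $b=c$. ∎

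## 3 CHARTS

Fix an ordered field $K$, its real closure $R$, and a homomorphism $\varphi:K_+\to F$. We want to extend $\varphi$ to a larger field. Polynomials are easier to handle over $R$, but $F$ may lack values for the elements of $R$. We therefore compute in an auxiliary semifield and keep track of which results lie in $F$.

**Theorem 3.1** Every finite subset of $R_+$ lies in a cone $K_+e_1+\dots+K_+e_r$ whose generators are positive and linearly independent over $K$.

**Proof:** We add one element $c>0$ at a time. If $c$ is independent of the $e_i$, we adjoin it. Otherwise $c=\sum c_ie_i$. If some $c_i<0$, then some $c_j>0$. Rescale so that $c_i=-1$ and $c_j=1$, and replace the larger of $e_i,e_j$ by $|e_i-e_j|$. This enlarges the cone and reduces the number of nonzero coefficients of $c$. After finitely many steps no coefficient is negative. ∎

**Theorem 3.2** There are a semifield $\bar F\supseteq F$ and a homomorphic extension $\varphi:R_+\to\bar F$ with the following properties.

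1. The laws **2.3** hold in $\bar F$, with $d\in F$ as before. In particular, solvability of $a+x=b$ defines a partial order $a\le b$.
2. The rank map extends to a homomorphism from $\bar F^\times$ to the divisible hull of $\Gamma$, with $v(a+b)=\min\{v(a),v(b)\}$.
3. For $a,b\ne0$, $v(a)\ge v(b)$ implies $a\le nb$ for some $n$, and $v(a)>v(b)$ implies $na\le b$ for all $n$.

**Proof:** Let $T=F\otimes_{K_+}R_+$ be the tensor product of semirings (see [Borger 16]). Tensor products commute with direct sums and direct limits. By **3.1**, the $F$-semimodule $T$ is therefore a direct limit of free semimodules $F^r$.

Sending all nonzero elements of $F$ and $R_+$ to $1$ defines a homomorphism from $T$ to the Boolean semiring. A sum of pure tensors goes to $0$ only if each summand has a zero factor. Hence $T\setminus\{0\}$ contains $1$ and is closed under sums and products. Let $\bar F$ be the localization of $T$ at this set. If $x,x'\in F$ become equal in $\bar F$, then $xe=x'e$ for a nonzero vector $e$ in some $F^r$, so $x=x'$.

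The laws **2.3** are implications between homogeneous $F$-linear equations. They pass from $F$ to $F^r$, then to $T$, and by clearing denominators to $\bar F$. This proves 1. The partial order induces the given linear order on $F$.

Note that $u^n\le1$ implies $u\le1$, since it gives
$$u(1+\dots+u^{n-1})\le1+\dots+u^{n-1}.$$
Let $G$ be the group of those $a\in\bar F^\times$ for which $a^n\asymp f$ with some $n\ge1$ and $f\in F^\times$. Putting $v(a)=v(f)/n$ defines a homomorphism on $G$. If $v(a)\ge0$, then $a^n\le m^n$ for some $m$, so $a\le m$. If $v(a)>0$, then $(ma)^n\le1$, so $ma\le1$, for all $m$. Thus 3 holds in $G$.

For $a,b\in G$ with $v(a)\le v(b)$ we get $a+b\asymp a$, so $G$ is closed under addition. It contains $F^\times$. It also contains $\varphi(\xi)$ for each positive $\xi\in R$, because two nonzero terms of an equation for $\xi$ over $K$ must have $\asymp$-equivalent absolute values. Hence $G=\bar F^\times$. ∎

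**Theorem 3.3** Let $p,y,y'\in\bar F^\times$.

1. If $v(y)\ge v(p)+\sigma$ for some $\sigma\in\Sigma$, then $p+y=p$.
2. If $p+y=p+y'$ and $v(y)\le v(p)+\delta$ for some $\delta\in\Delta$, then $y=y'$.
3. If $p+y=p+y'$ and $v(y)\ne v(y')$, then $p+y=p$.

**Proof:**

1. Take $s\in F$ of rank $\sigma$. Then $y\le nsp$ for some $n$, and $p+nsp=p$.
2. Take $d\in F$ of rank $\delta$. Then $(d/n)p\le y$ for some $n$. Apply **2.3.2**.
3. Say $v(y')>v(y)$, and put $q=p+y'$. Since $2y'\le y$, we have $q\le p+2y'\le p+y=q$. So $q+q=q+p$, and **2.3.2** gives $q=p$. ∎

For an interval $J=(\alpha,\beta)$ with $\alpha<\beta$ in $R$, let $R_J$ be the subsemifield of $R(X)$ generated by $R_+$, $X-\alpha$ and $\beta-X$. Its nonzero members are positive on $J$, and it grows when $J$ shrinks.

A *coordinate* of $J$ is a positive constant multiple $Z$ of $(X-\alpha)/(\beta-X)$. The members of $R_J$ are exactly the quotients of polynomials in $Z$ with coefficients in $R_+$. Hence there is exactly one homomorphism $R_J\to\bar F$ which extends $\varphi$ and sends $Z$ to a prescribed nonzero element.

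**Definition 3.1** Let $\psi:R_J\to\bar F$ be a homomorphism extending $\varphi$, and let
$$A=\{g\in R_J\cap K[X]\mid\psi(g)\in F\}.$$
We call $C=(J,\psi)$ a *chart* iff $A$ and $R_+$ generate the semifield $R_J$.

- A chart $(J',\psi')$ *refines* $C$ iff $J'\subseteq J$ and $\psi'$ extends $\psi$.
- $C$ *avoids* $\xi\in R$ iff $\xi\notin J$.
- $C$ is *exact at* $\xi\in J$ iff $\psi(f)=\varphi(f(\xi))$ for all $f\in R_J$. It suffices to check this on generators.
- A point $\xi\in J$ is *isolated* iff it is a root of a nonzero $g\in K[X]$ with $g/(X-\xi)\in R_J$.

**Theorem 3.4** Let $\xi\in J$ be a root of $g\in K[X]$, of degree $n\ge1$. If none of $g',\dots,g^{(n)}$ has a root in $J$, then $\xi$ is isolated.

**Proof:** Put $h=g/(X-\xi)$. For $k<n$, formal integration gives
$$h^{(k)}(X)=\int_0^1s^k\,g^{(k+1)}(\xi+s(X-\xi))\,ds .$$
By the mean value theorem in $R$, $h^{(k)}$ has no root in $J$.

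Now consider any polynomial $f$ of degree $m$ such that $f,\dots,f^{(m)}$ have no roots in $J$. Write
$$f=\sum_kf_k\binom mk u^k(1-u)^{m-k},\qquad u=\frac{X-\alpha}{\beta-\alpha}.$$
We claim that the $f_k$ are all $\ge0$ or all $\le0$. The corresponding coefficients of $f'$ are positive multiples of $f_{k+1}-f_k$. By induction on $m$, the $f_k$ therefore run monotonically from $f(\alpha)$ to $f(\beta)$. These two values do not have opposite signs, which proves the claim. Thus $h$ or $-h$ lies in $R_J$. ∎

**Theorem 3.5** Let $C=(J,\psi)$ be a chart.

1. $\psi(g)\in F$ for all $g\in R_J\cap K[X]$.
2. If $C$ is exact at an isolated point $\xi$, then $\varphi(K(\xi)_+)\subseteq F$.
3. Every finite subset of $R$ is avoided by some refinement of $C$.

**Proof:** $A$ is a semiring containing $K_+$, and the members of $R_J$ are quotients of $R_+$-linear combinations of members of $A$. By **3.1**, finitely many such combinations $P,Q,\dots$ can be expanded as
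$$P=\sum e_iP_i,\qquad Q=\sum e_iQ_i,\qquad\dots$$
with $P_i,Q_i,\ldots\in A$ and common positive $e_i$, linearly independent over $K$. The $e_i$ remain independent over $K[X]$.

*Part 1.* Write $g=Q/D$ and expand. Then $gD_i=Q_i$ for all $i$, and some $D_i$ is nonzero.

*Part 2.* Let $g$ witness that $\xi$ is isolated, and write $g/(X-\xi)=Q/D$. Let $f\in K[X]$ with $f(\xi)>0$. Then $g$ divides $fQ-f(\xi)Q$ in $R[X]$. Expand $Q$ and $P=f(\xi)Q$. Division with remainder in $K[X]$ shows that $g$ divides each $fQ_i-P_i$. Choosing $Q_i\ne0$, we obtain $\varphi(f(\xi))=\psi(P_i)/\psi(Q_i)\in F$.

*Part 3.* We first avoid a single isolated point $\xi$, with witness $g$. Put $h=g/(X-\xi)$ and
$$p=\frac{(\xi-\alpha)(\beta-X)}{\beta-\alpha}\,h,\qquad q=\frac{(\beta-\xi)(X-\alpha)}{\beta-\alpha}\,h .$$
Then $p,q\in R_J$ and $q-p=g$. Write $p=P/D$, $q=Q/D$ and expand, so that $P_i+gD_i=Q_i$. For the indices with $D_i\ne0$, put
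$$a_i=\psi(P_i/D_i),\qquad b_i=\psi(Q_i/D_i).$$
These values lie in $F$, are not both zero, and satisfy $a_i+b_j=a_j+b_i$.

Choose $k$ with $\max\{a_k,b_k\}$ least, and suppose that $a_k\le b_k$. There is a nonzero $y\in F$ with $a_k+y=b_k$. If $a_k=b_k$, this uses **SH**. For each $j$ we have
$$a_k+b_j=a_k+(a_j+y),$$
and one of $b_j$, $a_j+y$ is at least $a_k$. By **2.3.2**, $b_j=a_j+y$. Hence $\psi(P_i)+y\psi(D_i)=\psi(Q_i)$ for all $i$, including those with $D_i=0$. Multiplying by $\varphi(e_i)$, summing, and dividing by $\psi(D)$ gives $\psi(p)+y=\psi(q)$.

Now $q/p$ is a coordinate of $J$, and $g/p=q/p-1$ is a coordinate of $J'=(\xi,\beta)$. Define $\psi'$ on $R_{J'}$ by $\psi'(g/p)=y/\psi(p)$. It agrees with $\psi$ on $q/p$, so it extends $\psi$, and $\psi'(g)=y\in F$. Since $R_J$ and $g$ generate $R_{J'}$, we have a chart. If $b_k<a_k$, exchange $p$ and $q$ and use $-g$ and $(\alpha,\xi)$.

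It follows by induction on the degree that we can avoid the roots of any nonzero $g\in K[X]$ and of all its nonzero derivatives. Indeed, once the derivatives have been dealt with, $g$ has at most one root in the interval, and that root is isolated by **3.4**. Finally, $R$ is algebraic over $K$. ∎

Some of these tools are classical. Theorem **3.1** is a field version of the fact that ordered abelian groups are unions of simplicial groups [Elliott 79]. Theorem **3.4** combines Bernstein coefficients with Thom's use of the signs of all derivatives [Basu, Pollack, Roy 06].

## 4 LIFTABLE ALGEBRAS

**Theorem 4.1** Suppose that $K$ is countable or that the type of $F$ has no ramp of length $\omega_1$. For every $x\in F$, the map $\varphi:K_+\to F$ extends to a homomorphism $K'_+\to F$ which attains $x$, where $K'$ is an ordered extension of $K$ generated by one element.

**Proof:** We may assume $0<x<1$. Choose $y$ with $x+y=1$. Sending $X/(1-X)$ to $x/y$ defines a chart on $(0,1)$ with $X\mapsto x$ and $1-X\mapsto y$. All charts below are refinements of this one.

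If a chart avoids $\xi$, exactly one of $\pm(X-\xi)$ lies in its semifield. Call that one $|X-\xi|$. We say that $C$ *settles* $\xi$ iff all refinements of $C$ which avoid $\xi$ lie on the same side of $\xi$ and give the same value to $|X-\xi|$. A chart which avoids $\xi$ settles it.

*Step 1. It suffices to find successive refinements $C_0,C_1,\dots$ such that each point of $R$ is settled by some $C_n$.*

Over $R$, a nonzero $g\in K[X]$ is a product of a constant and factors $X-\xi$ or $(X-\xi)^2+\varepsilon$ with $\varepsilon>0$. Call a chart *good for* $g$ iff it avoids these finitely many $\xi$ and refines a $C_n$ which settles them. All good charts contain the same one of $\pm g$ and give it the same nonzero value. By **3.5.1**, this value lies in $F$. Declare that polynomial positive and assign it that value.

By **3.5.3**, finitely many polynomials always have a common good chart. So we have defined an ordering of $K[X]$ and a homomorphism from its non-negative part to $F$. Both extend to $K'=K(X)$.

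If $K$ is countable, so is $R$, and we finish by avoiding its points one after another. Otherwise we distinguish two cases.

*Step 2. Suppose that every chart is exact somewhere.*

We claim that each chart $C=(J,\psi)$ has a refinement on whose whole interval $C$ is exact. Let $C$ be exact at $\xi$, and take a coordinate $Z$ with $Z(\xi)=1$, so that $\psi(Z)=1$. Let $C'=(J',\psi')$ be a refinement avoiding $\xi$. We assume that it lies to the right of $\xi$; otherwise we argue symmetrically with $1/Z$.

Let $C'$ be exact at $\xi'$. Then $\zeta=Z(\xi')>1$ and $\varphi(\zeta)=1$. Define $\xi''\in J$ by $Z(\xi'')=\zeta^2$. Since $\varphi$ is monotone, $C$ is exact throughout $[\xi,\xi'']$. Refine $C'$ so as to avoid $\xi''$. If the result lay to the right of $\xi''$, its semifield would contain $Z-\zeta^2$, and so
$$\varphi(\zeta-1)=\psi'(Z-1)\ge\varphi(\zeta^2-1)=2\varphi(\zeta-1).$$
This contradicts **SH** and proves the claim.

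Choose successive refinements $C_n=(J_n,\psi_n)$ with $C_n$ exact throughout $J_{n+1}$. If $\bigcap J_n=\emptyset$, Step 1 applies. Otherwise take $\xi\in\bigcap J_n$ of least degree over $K$. The roots of the nonzero derivatives of its minimal polynomial have smaller degree, so some $J_n$ contains none of them. By **3.4** and **3.5.2**, $\varphi$ maps $K(\xi)_+$ into $F$. Moreover $\varphi(\xi)=\psi_n(X)=x$.

*Step 3. Suppose that some chart $C_0=(J_0,\psi_0)$ is nowhere exact.*

Its refinements are nowhere exact either. Let $C=((\alpha,\beta),\psi)$ be one of them, possibly $C_0$ itself, and let $\alpha<\xi<\beta$. Put
$$a=\psi(X-\alpha),\quad b=\psi(\beta-X),\quad a'=\varphi(\xi-\alpha),\quad b'=\varphi(\beta-\xi),$$
and let $r(C)=\max\{v(a),v(b)\}$. By inexactness, $(a,b)\ne(a',b')$.

If a refinement avoids $\xi$ and gives $|X-\xi|$ the value $y$, then
$$a'+y=a,\quad b+y=b'\qquad\text{or}\qquad a+y=a',\quad b'+y=b,$$
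according as it lies to the right or to the left of $\xi$. By antisymmetry, all such refinements lie on the same side, say the right. In particular $v(a')\ge v(a)$. We obtain three facts.

(i) *The rank $v(y)$ does not depend on the refinement.* Otherwise **3.3.3** would give $a=a'$ and $b=b'$. Taking $C=C_0$, we may denote this rank by $r(\xi)$.

(ii) *$r(\xi)<r(C)+\sigma$ for all $\sigma\in\Sigma$.* Otherwise $v(y)>v(a)$, hence $v(a')=v(a)$, and **3.3.1** would give $a=a'$ and $b=b'$.

(iii) *If $r(\xi)\le r(C)+\delta$ for some $\delta\in\Delta$, then $C$ settles $\xi$.* This is **3.3.2** with $p=a'$ or $p=b$.

We claim that there is a countable $E\subseteq J_0$ such that every $\xi\in J_0$ satisfies
$$r(\xi)\le r(C_0)\qquad\text{or}\qquad r(\xi)\le r(\xi')+\delta\ \text{ for some }\xi'\in E,\ \delta\in\Delta.$$
If not, recursion yields positive ranks $s_i=r(\xi_i)-r(C_0)$, for $i<\omega_1$, such that $s_j-s_i$ exceeds all of $\Delta$ whenever $i<j$. Passing to an uncountable subsequence, we may assume $ms_i\in\Gamma$ for a fixed integer $m\ge1$. The sets $ms_i+\Sigma$ decrease strictly. Since no tail of $(ms_i)$ is a ramp, there are indices $i_1<j_1<\dots<i_m<j_m$ with
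$$\sigma_k=m(s_{j_k}-s_{i_k})\in\Sigma\qquad(k=1,\dots,m).$$
Then $ms_{j_m}\ge\sum_k\sigma_k\ge m\min_k\sigma_k$, which contradicts (ii).

Now refine $C_0$ successively so as to avoid each point of $E$. If $C_n$ avoids $\xi'\in E$, then $|X-\xi'|$ is the distance to an endpoint plus a non-negative constant, so $r(\xi')\le r(C_n)$. By (iii), every point which is never avoided is settled by some $C_n$. Step 1 applies. ∎

**Theorem 4.2** $F$ lifts if $|F|\le\aleph_1$ or if its type has no ramp of length $\omega_1$.

**Proof:** Start with the canonical map $\mathbb Q_+\to F$. Enumerate $F$ and apply **4.1** to each element in turn, taking unions at limit stages. If $|F|\le\aleph_1$, use an enumeration of length at most $\omega_1$. Then all fields to which **4.1** is applied are countable. ∎

The closest earlier results concern the signed structures of Section 6. Stringent hyperfields, which correspond to the hierarchical case, are quotients of fields [Bowler, Su 21, Theorem 7.5]; see also [Linzi, Touchard 22, Theorem 4.1]. The same holds for valued hyperfields with value group $\mathbb Z$ [Linzi 26, Theorem B]. Those results need no ordering. For ordered structures, **4.2** covers both situations and, by the next section, exactly the types for which lifting always succeeds. The choice of a limit of least degree in Step 2 is modeled on the treatment of pseudo-convergent sequences in [Kaplansky 42].

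## 5 NON-LIFTABLE ALGEBRAS

Let $(\Gamma,\Sigma)$ have a ramp $(\gamma_i)_{i<\omega_1}$. After a translation, $\gamma_0=0$. Then the $\gamma_i$ increase strictly and lie below $\Sigma$. Choose $\eta_i\in(\gamma_i+\Sigma)\setminus(\gamma_{i+1}+\Sigma)$. The $\eta_i$ increase strictly, lie in $\Sigma$, and satisfy
$$\eta_\nu\in\gamma_i+\Sigma\iff\nu\ge i.\tag{2}$$

Our algebra will contain the tails of many series of length $\omega_1$, each tail carrying a small error. Any two errors can be reconciled, but a lift would have to reconcile all of them.

The errors come from the standard construction of an Aronszajn tree [Kunen 80, II.5]. It provides injections $f_i:i\to\mathbb N$, for $i<\omega_1$, such that $f_j|i$ and $f_i$ differ at only finitely many places whenever $i<j$.

Let $k$ be a field of characteristic zero. An *array* is a family of functions $c_{ij}:i\to k$, for $i<j<\omega_1$. It is *trivial* iff $c_{ij}=(g_j-g_i)|i$ for some finitely supported functions $g_i:\omega_1\to k$. The trivial arrays form a vector space. The array
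$$d_{ij}=f_j|i-f_i$$
is not trivial. Otherwise the functions $f_i-g_i|i$ would have a common extension $f:\omega_1\to k$. Countable subsets of $\omega_1$ are bounded, so $f$ would be finite-to-one and would send all but finitely many arguments into $\mathbb N$. This is impossible.

The construction depends on the following data:

- a set $\mathcal B$ of $\omega_1$-sequences, called *branches*, whose proper initial segments are called *nodes*;
- a field $k_0$ with elements $z_b$, for $b\in\mathcal B$;
- an ordered field $k=k_0(\tau_s,\theta_s\mid s\text{ a node})$, where the displayed generators are algebraically independent over $k_0$.

Let $L=k((\Gamma))$ be the field of series $\sum c_\gamma t^\gamma$ with well-ordered support. It is ordered by the leading coefficient, and $v$ denotes the leading exponent. Put
$$I=\{0\}\cup\{y\in L\mid v(y)\in\Sigma\},\qquad U=1+I,$$
and write $y\approx y'$ iff $yU=y'U$. The group $U$ is convex. For a node $s$ of length $|s|$, a branch $b$ and $i<\omega_1$, define
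$$a_s=\sum_{\nu<|s|}\tau_{s|\nu}t^{\gamma_\nu},\qquad
w_{b,i}=z_b\sum_{\nu<i}f_i(\nu)\,\theta_{b|\nu}t^{\eta_\nu},\qquad
x_{b,i}=\sum_{i\le\nu<\omega_1}\tau_{b|\nu}t^{\gamma_\nu}+w_{b,i}.$$
For $i\le j$ we have
$$x_{b,j}-x_{b,i}+(a_{b|j}-a_{b|i})=w_{b,j}-w_{b,i}.\tag{3}$$

**Definition 5.1** Let $E_i$ be the subfield of $L$ generated over $k_0$ by all $t^\gamma$, all $\theta_s$, and the $a_s$ with $|s|\le i$. A pair $(B,i)$ is *admissible* iff $B\subseteq\mathcal B$ is finite and its members have distinct restrictions to $i$. For such a pair, put
$$K_{B,i}=E_i(x_{b,i}\mid b\in B).$$
Let $M$ be the union of these fields. The *twisted algebra* $F$ is the image of $M\cap L_+$ in $L_+/U$.

The leading coefficients $\tau_{b|i}$ of the tuple $x=(x_{b,i})_{b\in B}$ are algebraically independent over the coefficients occurring in $E_i$. So the leading terms of distinct monomials cannot cancel. For every polynomial $P=\sum_ec_eY^e$ over $E_i$,
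$$v(P(x))=\min_ev(c_ex^e).\tag{4}$$

**Theorem 5.1** The images modulo $U$ of the fields $K_{B,i}$ form a directed family, and $F$ is a valuation algebra. If $k$ is archimedean, $F$ has type $(\Gamma,\Sigma)$.

**Proof:** Any two admissible pairs have a common admissible upper bound, and enlarging $B$ enlarges the field. So it suffices to compare $K_{B,i}$ with $K_{B,j}$ for $i<j$. For $b\in B$ put
$$x'_b=x_{b,j}+a_{b|j}-a_{b|i}-z_b\sum_{\nu<i}d_{ij}(\nu)\,\theta_{b|\nu}t^{\eta_\nu}.$$
The last sum is finite, so $x'_b\in K_{B,j}$. By (3), $x'_b-x_{b,i}$ involves only exponents $\eta_\nu$ with $\nu\ge i$. By (2), $x'_b\approx x_{b,i}$. Now (4) gives $P(x')\approx P(x)$ for every polynomial $P$ over $E_i$. Hence each element of $K_{B,i}$ is equivalent to one of $K_{B,j}$.

Thus $F$ is a directed union of valuation algebras. If $k$ is archimedean, its ranks are the leading exponents. All of them occur because $t^\gamma\in M$, and $1+y\approx1$ iff $y\in I$. ∎

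Let the derivation $\partial_s=\partial/\partial\theta_s$ of $k$ act on $L$ coefficientwise. For a branch $b$ and $y\in L$, define $\kappa_b(y):\omega_1\to k$ by
$$\kappa_b(y)(\nu)=\text{the coefficient of }t^{\eta_\nu}\text{ in }\partial_{b|\nu}\,y .$$
The map $\kappa_b$ is additive. For fixed $y$, the restriction $\kappa_b(y)|i$ depends only on $b|i$.

**Theorem 5.2** If $y\in M\cap I$, then $\kappa_b(y)$ has finite support.

**Proof:** Let $0\ne y=P(x)/Q(x)\in K_{B,l}$, with $P,Q$ over $E_l$. Their coefficients involve finitely many generators of $E_l$. So for all but finitely many $\nu$, the derivation $\partial=\partial_{b|\nu}$ annihilates them. Fix such a $\nu$.

Each $\partial x_{b',l}$ lies in $k\,t^{\eta_\nu}$, and $v(x_{b',l})=\gamma_l$. By the product rule and (4),
$$v(\partial P(x))\ge v(P(x))+\eta_\nu-\gamma_l,$$
and likewise for $Q$. Hence $v(\partial y)\ge v(y)+\eta_\nu-\gamma_l$. This exceeds $\eta_\nu$, since $v(y)\in\Sigma$ and $\gamma_l$ lies below $\Sigma$. ∎

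**Theorem 5.3** If $F$ lifts, there are $r_{s,s'}\in M$, indexed by the pairs of nodes $s\subsetneq s'$, such that for every branch $b$ the array
$$\kappa_b(r_{b|i,\,b|j})|i+z_b\,d_{ij}\tag{5}$$
is trivial.

**Proof:** Let $\varphi:K_+\to F$ be a lift, and extend it by $\varphi(-Y)=-\varphi(Y)$. Say that $y\in M$ *represents* $Y\in K$ iff $\varphi(Y)=yU$. For finite families, with $y_n$ representing $Y_n$, we have
$$\sum Y_n=0\ \text{ and all }v(y_n)\ge\mu\quad\Longrightarrow\quad\sum y_n\in t^\mu I.\tag{6}$$
Indeed, additivity of $\varphi$ shows that the sum of the positive $y_n$ is equivalent to minus the sum of the negative ones.

We also need a consequence of (6). Suppose that all $v(y_n)\ge0$, that $\sum y_n\in I$, and that $y$ represents $\sum Y_n$. Then $y\in I$. For (6) gives $y\in t^\mu I$ with $\mu=\min\{0,v(y)\}$, and this forces $\mu=0$.

Choose $A_s,D_{s,s'}\in K$ represented by $a_s$ and $a_{s'}-a_s$. Let $r_{s,s'}$ represent
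$$R_{s,s'}=A_{s'}-A_s-D_{s,s'}.$$
By the preceding remark, $r_{s,s'}\in I$.

Now fix $b$, and choose $X_i\in K$ represented by $x_{b,i}$. Let $y_i$ represent $Y_i=X_i+A_{b|i}-X_0$. Since $x_{b,i}+a_{b|i}-x_{b,0}=w_{b,i}\in I$, we also have $y_i\in I$. For $i<j$,
$$Y_j-Y_i=X_j-X_i+D_{b|i,\,b|j}+R_{b|i,\,b|j}.$$
All six representatives have $v\ge\gamma_i$. By (6) and (3),
$$y_j-y_i-(w_{b,j}-w_{b,i})-r_{b|i,\,b|j}\in t^{\gamma_i}I.$$
By (2), this series has no term with exponent $\eta_\nu$ for $\nu<i$. Applying $\kappa_b$, we find that (5) equals $(\kappa_b(y_j)-\kappa_b(y_i))|i$. This array is trivial by **5.2**. ∎

The $r_{s,s'}$ depend on the lift, whereas the $z_b$ must be chosen in advance. There are two ways to deal with this. The first lets each branch predict the relevant part of a lift.

**Theorem 5.4** Every type with a ramp of length $\omega_1$ is the type of a valuation algebra which does not lift.

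**Proof:** Let $\mathcal B=\mathbb R^{\omega_1}$ and $k_0=\mathbb Q$. There are $2^{\aleph_0}$ nodes, so we can choose $k\subseteq\mathbb R$. For each $j<\omega_1$, fix a surjection from $\mathbb R$ onto the set of all *columns* $(c_{ij})_{i<j}$ with $c_{ij}:i\to k$. Each branch $b$ then codes an array $c^b$, whose $j$-th column is the image of $b(j)$.

Put $z_b=1$ if $c^b$ is trivial, and $z_b=0$ otherwise. In both cases $c^b+z_bd$ is nontrivial. By **5.1**, the twisted algebra has the required type.

Suppose that it lifts, and take the $r_{s,s'}$ from **5.3**. Define a branch recursively, letting $b(j)$ be a code for the column
$$\big(\kappa_b(r_{b|i,\,b|j})|i\big)_{i<j},$$
which depends only on $b|j$. For this branch, (5) is $c^b+z_bd$, a contradiction. ∎

The second way uses independent parameters and controls the size.

**Theorem 5.5** Let $\lambda=\omega_3$, or assume CH and let $\lambda=\omega_2$. There is a twisted algebra with at most $\lambda$ elements which does not lift.

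**Proof:** We use the following combinatorial fact. There are sets $u_\alpha$, for $\alpha<\lambda$, and a stationary $W\subseteq\lambda$ such that each $\delta\in W$ has a cofinal subset of order type $\omega_1$ whose proper initial segments all belong to $\{u_\alpha\mid\alpha<\delta\}$.

For $\omega_3$, this follows from Shelah's theorem that the ordinals of cofinality below $\omega_2$ form a member of the approachability ideal $I[\omega_3]$ [Shelah 91, Theorem 4.4]; see also [Mitchell 09, Section 1]. For $\omega_2$ under CH, enumerate the countable subsets of $\omega_2$. Each smaller ordinal has at most $\aleph_1$ of them. So for a closed unbounded set of $\delta$, every bounded countable subset of $\delta$ is listed before $\delta$. Let $W$ consist of those $\delta$ in this set which have cofinality $\omega_1$.

Take the type (1). Let $b_\delta$ enumerate the chosen subset of $\delta$ increasingly, and let $\mathcal B=\{b_\delta\mid\delta\in W\}$. Let $k_0$ be generated over $\mathbb Q$ by independent variables $z_\delta=z_{b_\delta}$, and give $k$ any field ordering. Then $|M|\le\lambda$.

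Suppose that the twisted algebra lifts, and take the $r_{s,s'}$ from **5.3**. Each element of $M$ is annihilated by all but finitely many of the coefficientwise derivations $\partial/\partial z_\delta$, since this holds for the generators. So there is a function $h:\lambda\to\lambda$ with the following property. If $u_\alpha$ is the range of a node $s'$, the countably many $r_{s,s'}$ are annihilated by $\partial/\partial z_\delta$ for all $\delta\ge h(\alpha)$.

Choose $\delta\in W$ closed under $h$, and apply $\partial/\partial z_\delta$ to (5) for $b=b_\delta$. This derivation commutes with $\kappa_b$ and preserves triviality. The result is the nontrivial array $d$, a contradiction. ∎

Theorems **2.1** and **2.2** are now proved. By the Löwenheim–Skolem theorem, each counterexample has a countable elementary substructure, and that substructure lifts. So no first-order strengthening of Weydert's postulates characterizes liftability. We leave open whether ZFC alone provides a counterexample with $\aleph_2$ elements.

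The prediction argument in **5.4** is an instance of Shelah's Black Box method (see [Göbel, Trlifaj 12]). The use of uncountable coherent systems against a lifting statement goes back to work on nonstandard uniserial modules. That work produced valuation rings which are not homomorphic images of valuation domains [Fuchs, Shelah 89]. Such a ring does not by itself supply the multiplicative group of a valuation algebra. Moreover, nonstandard uniserial modules already exist over domains of size $\aleph_1$ (see [Eklof, Shelah 93]), whereas valuation algebras of that size always lift.

## 6 SIGNED STRUCTURES

If we admit negative values and keep all possible differences, addition becomes multivalued. This leads to Krasner's *hyperfields*. Their nonzero elements form an abelian multiplicative group which distributes over a commutative, associative operation $\boxplus$ with non-empty sets as values. Each $x$ has a unique $-x$ with $0\in x\boxplus-x$, and $z\in x\boxplus y$ implies $x\in z\boxplus-y$. For a field $K$ and a subgroup $G\subseteq K^\times$, the *factor hyperfield* $K/G$ is given by
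$$zG\in xG\boxplus yG\iff z\in xG+yG.$$

Let $\rho$ be a non-empty initial segment of $\Gamma_{\ge0}$. A *Krasner valued hyperfield of norm* $\rho$ carries a map $v$ onto $\Gamma\cup\{\infty\}$ which satisfies the usual valuation axioms and the following norm axiom [Linzi 26, Definition 2.2]. If $z\in x\boxplus y$, then $z'\in x\boxplus y$ iff every nonzero $u\in z\boxplus-z'$ has $v(u)>\rho+\min\{v(x),v(y)\}$.

The standard examples are the factor hyperfields
$$\mathcal H_\rho(K)=K/(1+\{y\mid v(y)>\rho\})$$
of valued fields. Whether there are others was asked in [Linzi, Touchard 22, Question 1] and, equivalently, in [Linzi 23, Remark 4.12]. The question is recorded as open in [Linzi 26], which gives counterexamples only when the norm axiom is dropped.

**Theorem 6.1** If $(\Gamma,\Gamma_{\ge0}\setminus\rho)$ has a ramp of length $\omega_1$, there is a Krasner valued hyperfield with value group $\Gamma$ and norm $\rho$ which is not isomorphic to any factor hyperfield. For the type (1), there is one with at most $\aleph_3$ elements.

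**Proof:** Take the twisted algebra $F$ of **5.4** or **5.5**, with $\Sigma=\Gamma_{\ge0}\setminus\rho$. Let $H=\{yU\mid y\in M\}$, with the induced product and valuation, and put
$$zU\in xU\boxplus yU\iff z-x-y\in xI+yI .$$
The set $xI+yI$ equals $xI$ or $yI$. So on each field $K_{B,i}$, this condition defines the addition of $\mathcal H_\rho(K_{B,i})$. By **5.1**, $H$ is a directed union of these structures, all with value group $\Gamma$ and norm $\rho$. The axioms are universal-existential in the relation $z\in x\boxplus y$, so they hold in the union.

Suppose that $H\cong K/G$. The product of two positive classes of $H$ is positive, and their sum is a single positive class, namely their sum in $F$. Hence the elements of $K$ which map to positive classes are closed under products and sums. For each $Y\ne0$, they include exactly one of $Y$ and $-Y$. So they define an ordering of $K$, and the quotient map $K_+\to F$ is a lift. This contradicts the choice of $F$. ∎
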